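# On almost global formation control in three dimensions with hidden reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies formation shape control for single-integrator agents in three-dimensional space. The agents measure the relative positions of their neighbors in unaligned local frames of the same handedness, and they have no memory, clock or communication. Reflections are usually avoided by adding signed area or volume constraints, so that every incorrect shape looks incorrect to some agent. On sparse graphs this can be impossible, because there are flipped shapes in which every agent measures exactly what it would measure in the target. We show that such shapes can nevertheless be avoided. For any connected undirected graph of minimum degree at least two and almost every target, if some smooth law stabilizes the target at rest locally and exponentially, then some smooth law also achieves convergence from almost all initial positions. A rank condition decides whether these laws exist. Among such graphs, the least number of links that suffices for $n$ agents is $\lceil 6(n-1)/5\rceil$. The laws are designed off-line, use high gains, and do not address collisions.

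## I. INTRODUCTION

A basic task for a multi-agent system is to reach a prescribed shape using only measurements taken in each agent's own frame; see [1] for a survey. On a rigid graph, the gradient of the distance errors solves this task locally [2]. The global problem is harder, largely because flipped copies of the target satisfy the same distance constraints and attract trajectories as well.

Anderson et al. [3] removed these ambiguities for three and four agents by adding signed areas to the potential. Sugie et al. [4] organized such potentials in a hierarchy that applies to any number of agents forming equilateral triangles, as a first step toward general graphs. The hierarchy was later extended to other triangles [5], [6], and related schemes treat acyclic tetrahedral formations in space [7], [8]. In the plane, complex Laplacians give global convergence up to similarity on 2-rooted graphs [9], and any connected graph suffices if the agents have internal states and communicate [10]. Without communication, weak rigidity gives local stability on some non-rigid graphs in any dimension, provided that suitable gains exist [11]. For directed sensing, there are local stability criteria [12] and obstructions to global stabilization [13].

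The global results above share one principle: enough is measured for some agent to notice each incorrect shape. In space this principle has a limit. Four agents that sense each other along a ring see only triangles, so none of them can tell a tetrahedron from its mirror image. Must a flip be visible in order to be avoided? More generally, does almost global convergence need more sensing than local convergence?

The purpose of this paper is to answer both questions in the negative, for almost every target in $\mathbf R^3$ and all connected undirected graphs in which each agent has at least two neighbors. Theorem 1 shows that local exponential stabilizability implies almost global stabilizability, with no assumption that the measurements determine the shape uniquely. Theorem 2 deduces that $\lceil 6(n-1)/5\rceil$ links are necessary and sufficient in this class, whereas a rigid graph needs $3n-6$.

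Several ideas are borrowed. Widely separated gains go back to Fisher and Fuller [14] and were applied to formations in [15]. The rank condition is of the kind used for decentralized fixed modes [16]. The use of divergence to prove almost global convergence is inspired by Rantzer [17]. The response to an error resembles local checking with global reset in distributed computing [18].

Section II states the problem. Section III gives the main theorem and constructs the control law. Section IV contains examples and the link count, and Section V concludes.

## II. PROBLEM SETTING

Consider $n\ge3$ agents
$$\dot p_i=u_i,\qquad p_i\in\mathbf R^3,\quad i\in\mathcal V=\{1,\dots,n\}.$$
The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, and each neighbor set $\mathcal N_i$ has at least two elements. The *view* of agent $i$ is $y_i=(p_j-p_i)_{j\in\mathcal N_i}$. A law $u_i=F_i(y_i)$ is *admissible* if each $F_i$ is $C^\infty$ everywhere and
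$$F_i(Qy_i)=QF_i(y_i)\qquad\text{for all }Q\in SO(3).$$
Such a law can be implemented in arbitrary right-handed local frames. Its design may depend on the graph and on the target $p^*\in\mathbf R^{3n}$.

A *shape* is a configuration up to translation and rotation. Let $\mathcal P$ be the set of configurations with the shape of $p^*$, and put $D=3n-6$. An admissible law is

- *locally stabilizing* if it vanishes on $\mathcal P$ and its Jacobian at $p^*$ has $D$ eigenvalues with negative real part;
- *almost globally stabilizing* if, in addition, all solutions exist for $t\ge0$ and $p(t)$ converges to a point of $\mathcal P$ for almost every $p(0)$.

A configuration $p\notin\mathcal P$ is a *hidden flip* if
$$y_i(p)=R_i\,y_i(p^*)\quad\text{with }R_i\in SO(3),\ \text{for all } i.$$
The $R_i$ are then not all equal, and $R_i^{-1}R_j$ fixes $p_j^*-p_i^*$ for each edge $(i,j)$. Let $\mathcal H$ be the set of hidden flips. They are equilibria of every admissible law that vanishes on $\mathcal P$.

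Let $r_{jl}$ be the differential of $|p_j-p_l|$, and define
$$W_i=\operatorname{span}\{r_{jl}: j,l\in\mathcal N_i\cup\{i\},\ j\ne l\},\qquad W_U=\sum_{i\in U}W_i .$$
If no three points are collinear and no four are coplanar, $W_i$ consists of all linear functionals of the displacements of $i$ and its neighbors that vanish on infinitesimal rigid motions.

**Remark 1.** A potential built from distances, areas and signed volumes that individual agents can measure takes the same value on $\mathcal H$ as on $\mathcal P$. If the target minimizes it, so does every hidden flip.

## III. PROPOSED METHOD

The main result is the following.

**Theorem 1.** Let $\mathcal G$ be connected and undirected, with minimum degree at least two. For almost every $p^*\in\mathbf R^{3n}$, the following are equivalent.

(a) There is an almost globally stabilizing admissible law.

(b) There is a locally stabilizing admissible law.

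(c) At $p^*$, $\dim W_U\ge3|U|-6$ for every $U\subset\mathcal V$.

Clearly (a) implies (b). Under (b), the Jacobian has rank at least $D$, and the three rows of agent $i$ lie in $W_i$. Hence $D\le\dim W_U+3|\mathcal V\setminus U|$, which is (c). The ranks in (c) are constant almost everywhere, so from now on we assume that (c) holds almost everywhere and prove (a).

First we find a local law that stabilizes $\mathcal P$ and destabilizes every hidden flip. Next we extend it so that a very large formation contracts along a known route to $\mathcal P$. Finally we add terms, agent by agent, that rule out any other behavior on a set of positive measure.

Number the agents so that each $j\ge2$ has a neighbor $\pi(j)<j$, with $\pi(2)=\pi(3)=1$. Set $\pi(1)=2$ and
$$\rho_i=|p_i-p_{\pi(i)}|,\quad x=p_1-p_2,\quad z=p_3-p_2,\quad \rho=|x|,\quad X=\pm z/|z|.$$
The sign is fixed so that $\langle X,x\rangle<0$ at $p^*$. We also regard $X$ as a vector field that moves only agent 1.

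### A. Analysis near the target and the hidden flips

A *channel* of agent $i$ is a pair $(b,c)$, where $b$ is a displacement of agent $i$ alone and $c\in W_i$. For a list of channels, let $M=[c_\alpha(b_\beta)]$ and let $\Delta_\alpha$ be its leading principal minors. The first channel of agent 1 always has direction $X$. Call $m\in\{1,2,3\}^n$ *feasible* if each agent $i$ can be given $m_i$ channels so that $\det M\ne0$. Each $m$ is feasible either nowhere or outside a proper algebraic set of configurations.

Call a configuration *regular* if no three points are collinear, no four are coplanar, no two difference vectors are orthogonal, and the numbers $\dim W_U$ and the feasible vectors are the generic ones. The irregular configurations form a semialgebraic null set $\Sigma$ that is invariant under rigid motions. Let $\Phi$ list the squared distances within all views. It has generic rank $D$, while $\dim\Phi(\Sigma)<D$. Thus almost every $p^*$ satisfies $\Phi(p^*)\notin\Phi(\Sigma)$.

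Fix such a target. Then $p^*$ and all its hidden flips are regular. Their shapes are isolated and form a compact set, so there are finitely many. At a hidden flip, a channel $(b,c)$ of agent $i$ is understood as $(R_ib,\ c\circ R_i^{-1})$, since this is how the Jacobian of an admissible law transforms.

**Lemma 1.** There are $D$ channels, starting with $(X,c_1)$ at agent 1, such that all $\Delta_\alpha$ are nonzero at $p^*$ and at all hidden flips, and at each hidden flip some $\Delta_\alpha$ has the sign opposite to its sign at $p^*$.

**Proof:** We use Rado's theorem [19]: one can pick linearly independent vectors, one from each subspace in a finite list, if and only if any $k$ of the subspaces span at least $k$ dimensions. We also use the following observation.

(O) Assign to each agent $i$ of some set one of its edges $(i,j)$, using no edge twice, and give it the channel $(b_i,r_{ij})$. Then $\det M\neq0$ for $b_1=X$ and generic other directions.

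Indeed, $\det M$ is a product of nonzero diagonal entries and of one factor for each cycle of the assignment. For an agent $i\ne1$ on a cycle, that factor is a nontrivial combination of the components of $b_i$ along two nonparallel edges.

Since $\mathcal G$ is connected and contains a cycle, all agents can be assigned edges. Hence one generic channel per agent makes every principal minor nonzero, and $\mathbf 1=(1,\dots,1)$ is feasible.

*Step 1: reversing a sign.* For $j\le n$, channel $j$ will belong to agent $j$. We show by induction that, on a nonempty open set of choices of the first $j$ channels, one of $\Delta_1,\dots,\Delta_j$ is reversed at each flip for which $R_1,\dots,R_j$ are not all equal. The case $j=1$ is empty. For the induction step, it suffices to treat flips with $R_1=\dots=R_{j-1}=I\ne R_j$.

If $j$ has two earlier neighbors, $R_j$ fixes two independent vectors, so there are no such flips. Otherwise $j$ has exactly one earlier neighbor $i$ and some later neighbor $l$. Then $R_j$ is a rotation by an angle $\theta\ne0$ about the unit vector $a$ along $p_j^*-p_i^*$.

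Take the earlier channels generic in their open set, and put $c_j=r_{ij}+t\,r_{jl}$. The leading block $M_{j-1}$ is the same at the flip as at $p^*$. The Schur complement formula gives
$$\Delta_j/\Delta_{j-1}=c_j(b_j)+\langle g,R_jb_j\rangle,$$
where $g$ is the block of $c_i$ at agent $j$, multiplied by the nonzero number $\langle a,b_i\rangle(M_{j-1}^{-1})_{ii}$. Since $i$ has another neighbor and $c_i$ is generic, the component $g^\perp$ of $g$ orthogonal to $a$ is nonzero.

Take $b_j=g^\perp+t'a$ with $r_{jl}(b_j)\neq0$, and choose $t$ so that the ratio equals $\epsilon>0$ at $p^*$. At the flip it equals
$$\epsilon-|g^\perp|^2(1-\cos\theta). \tag{1}$$
For small $\epsilon$ this is negative at all of the finitely many flips concerned. These are open conditions, so the induction is complete.

*Step 2: a feasible vector with $D$ channels.* Write $m(U)=\sum_{i\in U}m_i$. Suppose that independent directions have been chosen, and let $Y$ be their span. By Rado's theorem, functionals with $\det M\ne0$ exist exactly when
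$$\dim (W_U|_Y)\ge m(U)\quad\text{for all }U. \tag{2}$$

Take a maximal $m\in\{1,2,3\}^n$ with $m(U)\le\dim W_U$ for all $U$. By submodularity, the union $U$ of all sets attaining equality also attains it. By maximality, $U$ contains every agent with $m_i<3$. Thus $m(\mathcal V)=\dim W_U+3|\mathcal V\setminus U|\ge D$, and so $m(\mathcal V)=D$.

We choose the directions of agent $i$ orthogonal to $3-m_i\le2$ vectors, which for $i=1$ must be orthogonal to $X$. These six vectors define functionals on the six-dimensional space of infinitesimal rigid motions. By regularity, such a motion that fixes some $p_j$, $j\neq1$, and moves $p_1$ along $X$ also fixes $p_1$. Hence the functionals available at one, two or three agents span at least 2, 5 or 6 dimensions. By Rado's theorem, the six functionals can be chosen independent. Then $Y$ is complementary to the rigid motions, so restriction to $Y$ is injective on $W_{\mathcal V}$, and (2) holds.

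*Step 3: removing channels.* We claim that if $m\ne\mathbf 1$ is feasible, it stays feasible when some $m_i\ge2$ is decreased by one. Choose generic directions, and call $U$ *tight* if equality holds in (2). The set $\mathcal V$ is tight, and intersections of tight sets are tight by submodularity. Let $U_0$ be a minimal nonempty tight set.

We first show that $U_0$ contains an agent $i$ with $m_i\ge2$. This is clear if $U_0=\mathcal V$. Otherwise, consider the graph formed by the edges that meet $U_0$. Each of its components contains a vertex outside $U_0$. In a component with a cycle, all vertices can be assigned distinct edges. A tree component has two leaves, both outside $U_0$, and all its vertices except one leaf can be assigned edges. So (O) gives $m(U_0)=\dim(W_{U_0}|_Y)>|U_0|$, as required.

Delete the last direction of this agent $i$, and suppose that (2) now fails for some $U$. The dimension has dropped by at most one. Therefore $i\notin U$, the set $U$ was tight, and $W_U$ does not annihilate the deleted direction. In particular, $i$ has a neighbor $j\in U$.

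By minimality, $U\cap U_0=\emptyset$. Condition (2) for $U\cup U_0$ then forces $W_U|_Y\cap W_{U_0}|_Y=0$. But $r_{ij}|_Y$ is nonzero and belongs to both spaces. This proves the claim.

We obtain a chain of feasible vectors from $\mathbf 1$ to the vector of Step 2, and it prescribes the owners of channels $n+1,\dots,D$. Each $\Delta_\alpha$, at $p^*$ and at each hidden flip, is now a nonzero polynomial in the channels. A generic choice within the open set of Step 1 proves the lemma. **(QED)**

**Remark 2.** Formula (1) explains why a flip need not be visible. When agent $j$ moves sideways, its neighbor reacts. The effect of that reaction on their distance depends on an angle that neither agent measures.

Normalize $c_1(b_1)=1$, and put
$$A_0=-\sum_{\alpha\ge2}\epsilon_\alpha b_\alpha c_\alpha,\qquad \bar A=(I-b_1c_1)A_0,\qquad A=A_0-Kb_1c_1 .$$
Here $\bar A$ acts on $\ker c_1$ modulo rigid motions. In the coordinates $c_2,\dots,c_D$ it equals $-M'\operatorname{diag}(\epsilon_\alpha)$, where $M'$ is the Schur complement of the first entry of $M$. With $\epsilon_\alpha=\pm\epsilon^\alpha$ and $\epsilon\to0$, its eigenvalues are real and simple, and equal $-\epsilon_\alpha(\Delta_\alpha/\Delta_{\alpha-1})(1+o(1))$, as in [14].

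Choose the signs and $\epsilon$ so that all these eigenvalues are negative at $p^*$. At each hidden flip they are nonzero, and the first reversed minor makes one of them positive. For large $K$, the matrix $A$ modulo rigid motions has one eigenvalue $-K+O(1)$, and the others approach those of $\bar A$.

Say that agent $i$ *sees* a displacement $\xi$ if $c(\xi)\ne0$ for some $c\in W_i$. Changes of $A_0$ will always keep the rows of agent $i$ in $W_i$.

**Lemma 2.** (i) After an arbitrarily small change of $A_0$, agent 1 sees every eigenvector of $\bar A$ at every hidden flip.

(ii) Fix $K$, and let $v\in\mathbf R^{3n}$ be an eigenvector of $A$ at $p^*$ with a simple real nonzero eigenvalue. Arbitrarily small changes of $A_0$ move $v$ over a nonempty open set of nearby vectors.

**Proof:** (i) An eigenvector with eigenvalue $\lambda\neq 0$ has a representative $\xi\in\mathbf R^{3n}$ satisfying
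$$\lambda\xi=A_0\xi+\omega b_1,\qquad c_1(\xi)=0, \tag{3}$$
for some scalar $\omega$. Let $Z$ be the set of agents that do not see $\xi$. Since $\dim W_{\mathcal V}=D$, we have $Z\ne\mathcal V$. Suppose that $1\in Z$. We show how to shrink $Z$.

The equations in (3) for the agents in $Z$, together with $c_1(\xi)=0$, form a square system in $(\xi_Z,\omega)$. Its determinant is a nonzero polynomial in $\lambda$, because $c_1(b_1)=1$. We may multiply $\lambda$, $\omega$ and the rows of the agents outside $Z$ by a common factor near 1. Hence we may assume that this system is nonsingular.

Take adjacent agents $i\in Z$ and $j\notin Z$. Change $\xi_j$ slightly, keep the other components outside $Z$, and solve for $(\xi_Z,\omega)$. The agents outside $Z$ still see the new vector, so small changes of their rows restore (3).

Suppose that no agent of $Z$ sees the new vector. Then its components in $Z\setminus\{1\}$ are still zero. If $i\ne1$, a change of $\xi_j$ along the edge $(i,j)$ makes $r_{ij}(\xi)\neq0$. If $i=1$, take another neighbor $l$ of agent 1; a change along $p_j-p_l$ makes $r_{jl}(\xi)\ne0$. In either case agent $i$ sees the new vector, a contradiction.

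Seeing is an open condition. We can therefore repeat this step until $1\notin Z$, and treat the finitely many eigenvectors in turn.

(ii) The same argument for $\lambda v=Av$, without $\omega$ and the constraint, makes every agent see $v$. Each agent can then adjust its rows so that any given nearby vector satisfies this equation. **(QED)**

Fix $A_0$ as in Lemma 2(i). Two independent vectors of a view define a right-handed orthonormal frame, and the components of the view in this frame are coordinates on views modulo rotation. Using linear functions of these coordinates and cutoffs, we obtain an admissible law $f^0$, compactly supported in each view, that vanishes on $\mathcal P$ and has Jacobian $A_0$.

For agent 1, use the frame built from $X$ and $x$. Let $w$ list $|z|$, the distance from $p_1$ to the line $p_2p_3$, and the coordinates of $p_j-p_2$ for its other neighbors $j$, each minus its target value. Let $s$ be $\langle x,X\rangle$ plus the affine function of $w$ for which $s=0$ and $ds=c_1$ at the target. In the coordinates $(s,w)$ we have $X=\partial/\partial s$. The local law is
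$$f=f^0-KsX,$$
with the last term cut off away from the target view.

The next lemma describes how solutions leave a hidden flip, even when agent 1 receives an extra push along $X$.

**Lemma 3.** There are $C>1$ and $0<\eta<1/(3C)$ such that the following holds for all large $K$ and then all small $\delta>0$. Put
$$\phi=s+\eta(|w|^2/\delta-\delta),\qquad \mathcal T_\delta=\{\phi\ge\eta\delta,\ |s|\le C\delta,\ |w|\le C\delta\}.$$
There is an open neighborhood $\mathcal U_\delta$ of $\mathcal H$ with this property. For any scalar function $\kappa\ge0$ vanishing on $\{\phi\le0\}$, every solution of $\dot p=f+\kappa X$ starting in $\mathcal U_\delta$ either converges to $\mathcal H$ or reaches $\mathcal T_\delta$, and it stays within $O(\delta)$ of $\mathcal H$ while doing so. The constants $C,\eta$ and the lower bound on $K$ remain valid after a small change of $A_0$.

**Proof:** Near a hidden flip, take shape coordinates $(s,\xi)$ with $\xi$ constant along $X$. Measure $s,\xi,w,\phi$ in units of $\delta$. On bounded sets,
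$$\dot s=-Ks+\kappa/\delta+O(|s|+|\xi|),\qquad \dot\xi=\bar A\xi+O(|s|+\epsilon|\xi|),\qquad w=J\xi+O(\epsilon).$$
The constants do not depend on $K$, and $\epsilon$ tends to zero with $\delta$ and the change of $A_0$. By Lemma 2(i), $J$ annihilates no eigenvector of $\bar A$.

Use eigenvector coordinates, and split $\xi=\xi_-+\xi_+$ into its stable and unstable parts. Choose $c>0$ with $|J\xi|\le1/2$ for $|\xi|\le2c$. Every solution of $\dot\xi=\bar A\xi$ with $\xi_-=0$ and $|\xi_+(0)|=c$ has unbounded $J\xi$. By compactness, there is $T$ such that each of them has $|J\xi|>3$ at some time in $[0,T]$. Let $C-1$ bound $|\xi|$ and $|J\xi|$ along these solutions on $[0,T]$.

Take $\eta$ and $\epsilon$ small and $K$ large. While $|\xi|\le C$, the inequality $s\ge-\eta/2$ is preserved, and so is $s\le\eta/2$ as long as $\kappa=0$. Consequently, a solution starting close enough to the origin satisfies
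$$|s|\le\eta/2,\qquad |\xi_-|=O(\eta+\epsilon),\qquad \phi<0$$
as long as $|\xi_+|\le c$. If this lasts forever, it is a solution of $\dot p=f$ that stays near a hyperbolic equilibrium, and so it converges to it.

Otherwise, restart time when $|\xi_+|=c$. While $\phi\le\eta$ and $t\le T$, we have $|s|\le2\eta$. Hence $\xi$ stays within $O(\eta+\epsilon)$ of one of the linear solutions above, and $|\xi|,|w|\le C$. If this lasted until $T$, then at some time $|w|>2$, giving $\phi>-\eta/2+3\eta>\eta$. So $\phi$ reaches $\eta$, at a point of $\mathcal T_\delta$. **(QED)**

### B. Analysis for large formations

From now on the state is $q=(p_i-p_2)_{i\ne2}$, with $q_2=0$. Boundedness, compactness and invariance refer to $q$. For large distances we use the pursuit law
$$F_i^\infty=k_i(p_{\pi(i)}-p_i)\quad(i\ge2),\qquad k_2=2,\quad k_3=3 .$$
For agent 1, identify the plane of $x$ and $z$ with $\mathbf C$ so that $\zeta=z/x=\zeta_1+\mathrm i\zeta_2$ has $\zeta_2\ge0$, and put
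$$F_1^\infty=(2+\nu)x,\qquad \nu=7-\mathrm i\,\chi_1(\zeta_1)\chi_2(\zeta_2)/\zeta .$$
Here $\chi_1$ is a smooth bump supported in $[0.05,0.15]$, with maximum $\chi_1(0.1)=1$. The smooth function $\chi_2$ is odd, linear near zero and supported in $[-0.3,0.3]$, and $\chi_2(t)-10t$ has the sign of $0.2-t$ for $t>0$. Then $F_1^\infty$ is smooth for $x\ne0$, including at collinear views.

Under $F^\infty$, the plane of $x$ and $z$ is constant, $\dot z=x-3z$, and
$$\dot x=\nu x,\qquad\dot\zeta_1=1-10\zeta_1,\qquad\dot\zeta_2=\chi_1(\zeta_1)\chi_2(\zeta_2)-10\zeta_2 . \tag{4}$$
The box $\mathcal B=[0.05,0.15]\times[0,0.3]$ is forward invariant, and $\nu=7$ outside it. If $\zeta_2>0$, then $\zeta\to0.1+0.2\,\mathrm i$, where $\nu=\lambda_0:=-1-4\,\mathrm i$.

This equilibrium corresponds to the planar solution
$$p_i=a_ie^{\lambda_0t},\qquad a_1\ne0,\qquad a_i=\frac{k_i}{k_i+\lambda_0}\,a_{\pi(i)}\quad(i\ge2),$$
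which we call a *spiral*. As $k_i$ varies, $a_i$ moves on a circle. We can therefore choose $k_i>C_0:=\sup|\nu|$ for $i\ge4$ so that no three $a_i$ are collinear.

Let $v$ be the eigenvector of $A$ at $p^*$ for the eigenvalue $-K+O(1)$, normalized so that $v\to b_1$ as $K\to\infty$. Fix $K$ so large that Lemma 3 holds, $f$ is locally stabilizing, all hidden flips are hyperbolic saddles, and
$$r_{12}(v)<0,\qquad |dw(v)|<c_1(v). \tag{5}$$
By Lemma 2(ii), we may also assume that the numbers $r_{jl}(v)/|p_j^*-p_l^*|$, $j<l$, are nonzero and distinct, and that $dw(v)$ is linearly independent of the derivative of $w$ under dilation.

**Lemma 4.** There are an admissible law $h$ and a solution $\gamma:\mathbf R\to\mathbf R^{3n}$ of $\dot p=h$ such that $h_i=f_i$ near the target view, $h_i=F_i^\infty$ for large $\rho_i$, and $h_i$ is bounded where $\rho_i$ is bounded. The curve $\gamma$ is a spiral for large negative $t$, and $\gamma(\infty)=p^*$. Moreover, if $\Gamma_i$ is the closed set of all rotations of the views $y_i(\gamma(t))$, $-\infty<t\le\infty$, then:

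(i) All distances along $\gamma$ are at least some $\ell>0$, and each takes any value only finitely often.

(ii) For small $\delta$, the set $E_\delta=\{\phi\ge0,\ |w|\le3C\delta\}$ is disjoint from $\Gamma_1$.

(iii) Every compact invariant set of $h$ on which $y_i\in\Gamma_i$ for all $i$ is contained in $\mathcal P\cup\mathcal H$.

**Proof:** The strong stable manifold of $p^*$ for $f$ is a smooth curve $\bar p(\sigma)=p^*-\sigma v+O(\sigma^2)$. Choose a point $o$ with $\langle p_i^*-o,\ p_i^*-p_{\pi(i)}^*\rangle\ne0$ for all $i$. Consider the configurations
$$p_i=o+e^\tau(\bar p_i(\sigma)-o),\qquad |\sigma|,|\tau|\le\tau_0.$$
By the choice of $v$, for small $\tau_0$ this square is embedded by $w$, and also by each view modulo rotation.

We draw $\gamma$ backward in time. Follow $\tau=0$ from $\sigma=0$ to some positive $\sigma_0\ll\tau_0$, using the time parametrization of $f$ near $p^*$. Then turn and increase $\tau$ to $\tau_0$. Round the corner so sharply that each distance has at most one critical point and none returns to its target value during the turn. At $\tau_0$, all distances are increasing and exceed their earlier values.

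Continue smoothly to a spiral through configurations with no three points collinear. This is possible because collinearity has codimension two. Multiply this last piece by a scalar function that starts at 1, grows fast enough backward in time, and is eventually constant. All distances then have positive derivative in backward time on this piece.

This proves (i). By (5), $\dot\rho<0$ along all of $\gamma$. Also, $w$ approaches zero only as $t\to\infty$, where $s\le-|w|$ by (5). For small $\delta$, the points of $\Gamma_1$ with $|w|\le3C\delta$ therefore satisfy $\phi\le-|w|+3\eta C|w|-\eta\delta<0$. This proves (ii).

To define $h_i$, start with $f_i+\vartheta(\rho_i)F_i^\infty$, where $\vartheta$ switches smoothly from 0 to 1 at a large distance. Along $\gamma$, this differs from $\dot\gamma_i$ only on a compact time interval. In frame coordinates, the views along $\gamma$ form an embedded curve that avoids the target view. Hence the difference extends to a compactly supported admissible term that vanishes near the target view. Adding this term gives $h_i$.

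For (iii), take a point of the invariant set where $\rho$ is maximal. The views of agents 1 and 2 come from the same time $t$ on $\gamma$, since $\rho$ determines $t$. If $t$ were finite, we would have $\dot\rho<0$. Thus these two agents have their target views throughout the set.

Suppose inductively that $\pi(i)$ has its target view throughout the set. Then it is at rest, and $\rho_i$ is constantly equal to its target value. If the view of $i$ came from a finite time, that time would lie on the part of $\gamma$ that is a dilation about $o$. By the choice of $o$, we would have $\dot\rho_i\ne0$. So agent $i$ has its target view as well. **(QED)**

We now show that a sufficiently large expansion resets the formation.

**Lemma 5.** Let $F$ be $h$ plus compactly supported admissible terms for the agents $i\ge2$, each vanishing near $\Gamma_i$. Let $E$ be a closed rotation-invariant set of views of agent 1, disjoint from $\Gamma_1$, on which $|z|$ is bounded. Let $L>0$. Then there are $\Lambda$ and $B$ with the following property. If $\kappa$ is an admissible term for agent 1 with compact support in $E$, and $\langle\kappa,x\rangle\ge0$ for $\rho\ge L$, then every solution of $\dot p=F+\kappa$

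1. converges to $\mathcal P$, or
2. is unbounded, with agents 1, 2, 3 collinear at all large times, or
3. satisfies $\rho<\Lambda$ and $|q|\le B$ at all large times.

**Proof:** All these laws have linear growth, so their flows are complete. Enlarge $L$ so that $F_i=F_i^\infty$ for $\rho_i\ge L$, and $|z|\le L$ on $E$. For $i\ge3$,
$$\dot q_i=k_i(q_{\pi(i)}-q_i)-2x+d_i, \tag{6}$$
where $d_i$ is bounded and vanishes when $\rho,\rho_i\ge L$. This is a stable triangular linear system driven by $x$ and $d$. Hence, for any $t_*$ and all large $t$,
$$|q(t)|\le C_1\Big(1+\sup_{[t_*,t]}\rho\Big), \tag{7}$$
with $C_1$ independent of $\kappa$. It therefore suffices to bound $\limsup\rho$ uniformly over solutions that are not of type 1 or 2.

Fix $T$ such that $\gamma$ is a spiral on $(-\infty,T]$ and $L_1:=\rho(\gamma(T))>\max(20L,1)$. Take a solution not of type 1 or 2, with $\limsup\rho>\Lambda>L_1$. For a suitable $t_*$, there are arbitrarily late times $t_0$ with $\rho(t_0)>\Lambda$ and $2\rho(t_0)\ge\sup_{[t_*,t_0]}\rho$.

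While $\zeta\notin\mathcal B$, we have $\dot\rho\ge7\rho$, so both inequalities persist. This cannot last forever: $\kappa$ would eventually vanish, and (6) for $i=3$ would give $\zeta\to0.1$. We may thus assume that $\zeta(t_0)\in\mathcal B$ and, by (7), that $|q(t_0)|\le3C_1\rho(t_0)$.

While $\zeta\in\mathcal B$ and $\rho\ge L_1$, we have $|z|>L$ and $\rho_3>L$. Thus $\kappa=0$, (4) holds, and $\zeta$ stays in $\mathcal B$. If $\zeta_2(t_0)=0$, the solution is of type 2. Otherwise $\operatorname{Re}\nu$ tends to $-1$ under (4), so $\rho$ falls to $L_1$. Shift time so that this first happens at $T$.

On $[t_0,T]$ we have $|\dot\rho|\le C_0\rho$ and $|z|\le\rho$. Since $k_i>C_0$ for $i\ge4$, induction on $i$ in (6) bounds $|q_i|/\rho$ on this interval by a constant independent of the solution and of $\Lambda$.

Suppose that such solutions exist for a sequence $\Lambda\to\infty$. Then $t_0\to-\infty$. A subsequence converges on compact subsets of $(-\infty,T]$ to a solution of $\dot p=F$ with
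$$\zeta\in\mathcal B,\qquad\rho\ge L_1=\rho(T),\qquad|q|=O(\rho).$$
By (4), $\zeta_1\equiv0.1$, and either $\zeta_2\equiv0.2$ or $\zeta_2\to0$ as $t\to-\infty$. In the second case $\nu\to7$, so $\rho\to0$ as $t\to-\infty$, which is impossible. After a rotation, $x$ and $z$ therefore agree with those of $\gamma$.

The difference between this solution and $\gamma$ obeys (6) with $x=0$ and bounded forcing. It is $O(e^{-t})$ as $t\to-\infty$, and all $k_i>1$, so variation of constants shows that it is bounded. Hence all $\rho_i$ exceed $L$ at large negative times. The forcing vanishes there, and so does the difference. By uniqueness, the limit solution is $\gamma$.

Thus, for large $\Lambda$ in the subsequence, the state at time $T$ is close to a rotation of $\gamma(T)$. From there the solution stays near that rotation of $\gamma$ or near $\mathcal P$, avoids $E$, and converges to $\mathcal P$. This is a contradiction. **(QED)**

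### C. Hierarchical control strategy for the $n$-agent case

It remains to deal with bounded solutions. We give each agent a *push* that expands volume when its view is away from $\Gamma_i$. A compactly supported field must also contract volume somewhere. We confine this contraction to
$$S_i=\{\rho_i<\ell\}\quad(i\ge2),\qquad S_1=\{\rho>\Lambda\}.$$
In $S_i$, $i\geq 2$, the higher agent $\pi(i)$ sees an error. In $S_1$, the reset of Lemma 5 takes over. Below, $\operatorname{div}F=\sum_i\operatorname{div}_{p_i}F_i$, which is also the divergence in the coordinates $q$.

**Lemma 6.** Let $\mathcal K$ be a compact set of views of agent $i$, disjoint from $\Gamma_i$. There is a closed rotation-invariant set $E$, disjoint from $\Gamma_i$, such that for every $N>0$ some admissible term $\kappa$ for agent $i$, with compact support in $E$, satisfies
$$\operatorname{div}\kappa\ge N\big(|\kappa|+\mathbf 1_{\mathcal K}\big)\quad\text{outside }S_i . \tag{8}$$
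For $i\ge2$, the set $E$ is compact. For $i=1$, $|z|$ is bounded on $E$ and $\langle\kappa,x\rangle\ge0$ for $\rho\ge L$, where $E$ and $L$ do not depend on $N$ or $\Lambda$.

**Proof:** Take a view in $\mathcal K$, outside $S_i$ if $i\ge2$, and hold the neighbors of $i$ fixed. By Lemma 4(i), the distance between two of them is attained at only finitely many times on $\gamma$. So the positions of $i$ that give a view in $\Gamma_i$ form a closed subset of finitely many circles, and almost every ray from $p_i$ misses this set.

Choose such a ray, with unit direction $a$. For $i\ge2$, choose it to enter $S_i$ and stop it there. A thin tube of views around it still misses $\Gamma_i$. For $i=1$, this uses the compactness of the part of $\Gamma_1$ on which $|z|$ is bounded.

Let $\sigma=\langle p_i-p_{\pi(i)},a\rangle$, and let $\chi\geq0$ be a narrow bump in the remaining coordinates, chosen constant along the ray. Consider the field
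$$\chi\,\psi(\sigma)\,e^{N\sigma}a .$$
Here $\psi\ge0$ vanishes up to a point just behind the start of the ray, is positive at the start, and is nondecreasing until the cross-section of the tube lies in $S_i$. For $i\ge2$, it then drops to zero. For $i=1$, it stays nondecreasing, and we multiply the field by a cutoff in $\rho$ that equals 1 for $\rho\le\Lambda$.

Outside $S_i$, this field has divergence at least $N$ times its norm, and the divergence is positive near the chosen view. The inequality survives sums, positive multiples and averaging over $SO(3)$. A finite cover, followed by averaging and scaling, gives (8). For $i=1$, each field is parallel to its ray and supported within a bounded distance of it, so it points outward for large $\rho$. **(QED)**

**Proof of Theorem 1, (c)$\Rightarrow$(a):** Call an invariant probability measure $\mu$ of a law $F$ a *trap* if it has compact support and
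$$\mu(\mathcal P\cup\mathcal H)=0,\qquad\int\operatorname{div}F\,d\mu\le0 .$$
We use the following limit argument.

(L) Let $\mu_k$ be traps of $F+\kappa^k$, supported in a fixed compact set disjoint from $\mathcal P\cup\mathcal H$. Suppose that $\operatorname{div}\kappa^k\ge0$ on the support of $\mu_k$, and that $\int|\kappa^k|\,d\mu_k\to0$. Then every weak limit $\mu$ is a trap of $F$.

Indeed, $\int\langle F,\nabla V\rangle\,d\mu=0$ for all smooth $V$, which is invariance, and $\int\operatorname{div}F\,d\mu_k\le0$ for each $k$.

Put $\mathcal X_j=\{y_i\in\Gamma_i\text{ for all }i\le j\}$. By Lemma 4(iii), $h$ has no trap supported in $\mathcal X_n$.

*Step 1: uniform bounds.* Let $F$ be $h$ plus pushes for some agents $i\ge2$. The constants in this step depend on the compact sets that contain the supports of the pushes, but not on the sizes of the pushes.

First, all compact invariant sets in $\mathcal X_1$ lie in a fixed ball. Choose $L$ such that $F_i=F_i^\infty$ for $\rho_i\ge L$, and such that the views in $\Gamma_1$ with $\rho\ge L$ come from the spiral. In $\mathcal X_1\cap\{\rho\ge L\}$ we have $\dot\rho=-\rho$. Hence $\rho\le L$ on the invariant set, and the speed of agent 1 is at most some $C_2$ there. At a maximum of $|p_i-p_1|$ over the set, the pursuit law gives
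$$|p_i-p_1|\le\max|p_{\pi(i)}-p_1|+L+C_2 ,$$
since otherwise $|p_i-p_1|$ would have negative derivative. Induction on $i$ gives the bound.

Second, there is $\epsilon_0>0$ such that all traps supported in $\{\operatorname{dist}(y_1,\Gamma_1)\le\epsilon_0\}$ avoid a fixed neighborhood of $\mathcal P\cup\mathcal H$. To see this, note that $F=f$ near $\mathcal P\cup\mathcal H$. Take $\delta$ small and $\epsilon_0<\operatorname{dist}(\mathcal T_\delta,\Gamma_1)$, which is positive by Lemma 4(ii). By Lemma 3 and local stability, a solution in the support that enters $\mathcal U_\delta$, or a small neighborhood of $\mathcal P$, converges to $\mathcal P\cup\mathcal H$. By Poincaré recurrence, these neighborhoods have measure zero.

*Step 2: agents $n,n-1,\dots,2$.* Suppose that $F$, which includes the pushes of the agents after $j\ge2$, has no trap in $\mathcal X_j$. We add a push for agent $j$ so that no trap remains in $\mathcal X_{j-1}$.

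By Step 1 and (L) with $\kappa^k=0$, there is $\epsilon>0$ such that $F$ has no trap in
$$\mathcal X_{j-1}\cap\{\operatorname{dist}(y_j,\Gamma_j)\le\epsilon\}. \tag{9}$$
Let $B_0$ bound $|y_j|$ on all traps of $F$ in $\mathcal X_{j-1}$. Apply Lemma 6 to
$$\mathcal K=\{|y_j|\le B_0+1,\ \operatorname{dist}(y_j,\Gamma_j)\ge\epsilon\}, \tag{10}$$
and call the resulting push $\kappa^N$.

Suppose that $F+\kappa^N$ has a trap $\mu_N$ in $\mathcal X_{j-1}$ for arbitrarily large $N$. By Step 1, these traps lie in a fixed compact set disjoint from $\mathcal P\cup\mathcal H$. On $\mathcal X_{j-1}$, the view of $\pi(j)$ lies in $\Gamma_{\pi(j)}$, so $\rho_j\ge\ell$ and (8) applies. Therefore
$$N\int\big(|\kappa^N|+\mathbf 1_{\mathcal K}\big)\,d\mu_N\le-\int\operatorname{div}F\,d\mu_N=O(1). \tag{11}$$
By (L), a weak limit is a trap of $F$ in $\mathcal X_{j-1}$. It satisfies $|y_j|\le B_0$ and gives no mass to the interior of $\mathcal K$. So it is supported in (9), a contradiction. We may thus replace $F$ by $F+\kappa^N$ for a large $N$.

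At the end of this induction, $F$ has no trap in $\mathcal X_1$.

*Step 3: agent 1.* By Lemma 5 with $\kappa=0$ and Poincaré recurrence, all traps of $F$ lie in a fixed ball. Let $B_0$ bound $|y_1|$ there. By Step 1 and (L), there is $\epsilon>0$ such that no trap of $F$ is supported in $\{\operatorname{dist}(y_1,\Gamma_1)\le\epsilon\}$. Define $\mathcal K$ by (10) with $j=1$, and take $E$ from Lemma 6.

Choose $\delta$ so small that Lemmas 3 and 4(ii) hold and that, on the $O(\delta)$-neighborhood of $\mathcal H$ in Lemma 3, we have $F=f$ and $y_1\notin E$. Take $L$ as in Lemma 6, and so large that $\langle X,x\rangle\ge0$ on $E_\delta\cap\{\rho\ge L\}$. Apply Lemma 5 to $E\cup E_\delta$ and $L$ to obtain $\Lambda$ and $B$. We may assume that $\Lambda$ exceeds $\rho$ on $\mathcal K\cup\mathcal T_\delta$.

For each $N$, add to $F$ the push $\kappa^N$ of Lemma 6 and a second push
$$\tilde\kappa^N=N'\,\psi(\phi)\,e^{N\phi}\,\chi(w)\,X,$$
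multiplied by a cutoff in $\rho$ that equals 1 for $\rho\le\Lambda$. Here $\psi$ is smooth and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. The bump $\chi$ equals 1 for $|w|\le2C\delta$ and is supported in $|w|\le3C\delta$. Since $X=\partial/\partial s$ and $X$ does not depend on $p_1$, we have $\operatorname{div}\tilde\kappa^N\ge N|\tilde\kappa^N|$ for $\rho\le\Lambda$. So the sum of the two pushes satisfies (8) and the hypotheses of Lemma 5.

Consider a solution at a point of $\mathcal T_\delta$ near $\mathcal H$. As $N'\to\infty$, it follows $X$ to $\rho=\Lambda$ in a time tending to zero, uniformly in the starting point, because all other terms are bounded near that path. Choose $N'$, depending on $N$, so that all these solutions reach $\rho=\Lambda$. By Lemma 3, a solution of type 3 that visits $\mathcal U_\delta$ at arbitrarily late times must then converge to $\mathcal H$.

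Let $\mathcal U$ be the union of $\mathcal U_\delta$ and a small open neighborhood of $\mathcal P$ that is attracted to $\mathcal P$ for every $N$. Each solution of type 3 that converges neither to $\mathcal P$ nor to $\mathcal H$ eventually stays in
$$\mathcal C=\{\rho\le\Lambda,\ |q|\le B\}\setminus\mathcal U .$$
This compact set does not depend on $N$, and (8) holds on it. If there were traps in $\mathcal C$ for arbitrarily large $N$, then (11) and (L) would give a trap of $F$ in $\{\operatorname{dist}(y_1,\Gamma_1)\le\epsilon\}$, as in Step 2. So we can fix $N$ such that
$$\hat F=F+\kappa^N+\tilde\kappa^N$$
has no trap in $\mathcal C$. This is the final law. It is admissible, has linear growth, and equals $f$ near $\mathcal P\cup\mathcal H$.

*Step 4: the exceptional set.* Let $\varphi_t$ be the flow of $\hat F$, and let $Z$ be the compact set of points whose forward orbits stay in $\mathcal C$. Suppose that $Z$ has positive volume. Since $\varphi_T(Z)\subset Z$, Liouville's formula and Jensen's inequality give
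$$\frac1{T\operatorname{vol}Z}\int_Z\int_0^T\operatorname{div}\hat F(\varphi_tq)\,dt\,dq\le0 .$$
Transport normalized volume on $Z$ by the flow and average over $[0,T]$. Any weak limit as $T\to\infty$ is then a trap in $\mathcal C$. Hence $Z$ is null.

Every solution that does not converge to $\mathcal P$ lies, at some integer time, in one of three null sets: the set $Z$, the set where agents 1, 2, 3 are collinear, or the local stable manifolds of the finitely many hidden flips. Each $\varphi_t$ is a diffeomorphism, so these solutions start in a null set. All other solutions approach $\mathcal P$ exponentially. Their velocities are then integrable, and $p(t)$ converges to a point of $\mathcal P$. **(QED)**

## IV. EXAMPLES

The gains above come from compactness arguments, so we illustrate Theorem 1 by exact examples rather than by simulation.

For the ring of four agents, $\dim W_U\ge3$ for all nonempty $U$, and $\dim W_{\mathcal V}=6$. So (c) holds. For almost every tetrahedron, some admissible law therefore reaches it with the correct orientation from almost all initial positions. Yet no agent can measure a signed volume, and the mirror image is a hidden flip.

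The next result identifies the fewest links for any number of agents.

**Theorem 2.** Let $n\ge3$. Among connected undirected graphs on $n$ vertices with minimum degree at least two, the least number of edges for which almost every target in $\mathbf R^3$ admits an almost globally stabilizing admissible law is $\lceil6(n-1)/5\rceil$.

**Proof:** We have $\dim W_i=3|\mathcal N_i|-3$. Extend the functionals $r_{ij}$, $j\in\mathcal N_i$, to a basis of $W_i$. Counting each edge once, these bases give $5|\mathcal E|-3n$ functionals that span $W_{\mathcal V}$. Thus (c) requires
$$d:=5|\mathcal E|-6(n-1)\ge0 .$$
If $\dim W_{\mathcal V}=D$, these functionals satisfy exactly $d$ independent relations. Writing $e(U)$ for the number of edges inside $U$, we then have
$$\dim W_U\ge\sum_{i\in U}(3|\mathcal N_i|-3)-e(U)-d. \tag{12}$$

For $n\le6$, take the ring and put $l=n$. For $n\ge7$, write $n=5k+l$ with $k\geq1$ and $2\le l\le6$. Take a 3-edge-connected cubic multigraph on $2k$ vertices and subdivide each edge once. Then insert $l$ further vertices, at most two on any original edge.

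In both cases $d=6-l\le4$, so $|\mathcal E|=\lceil6(n-1)/5\rceil$. All but $l$ edges meet a vertex of degree three. Hence (12) gives $\dim W_U\ge3|U|-l-d=3|U|-6$.

It remains to check that $\dim W_{\mathcal V}=D$, that is, that the square of $\mathcal G$ is generically rigid in $\mathbf R^3$. For minimum degree at least two, the molecular theorem [20] says that this holds if and only if $\mathcal G$, with each edge repeated five times, has six edge-disjoint spanning trees. By the Tutte–Nash-Williams theorem [21], it suffices that every partition into $t\ge2$ connected parts has at least $6(t-1)/5$ crossing edges. For the rings there are $t\le6$ crossing edges, which is enough.

In the other case, let $t_1$ parts contain a vertex of degree three, and put $t_2=t-t_1$. Let $a$ be the number of original edges that contain a crossing edge. There are $a+t_2$ crossing edges, so we need
$$5a-t_2\ge6(t_1-1).$$
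If $t_1=1$, this follows from $t_2\le3a$. If $t_1\ge2$, it follows from $t_2\le a+6$ and $a\ge3t_1/2$. Theorem 1 completes the proof. **(QED)**

**Remark 3.** When 5 divides $n-1$, every optimal graph has hidden flips for almost every target. Regard the target views as rigid bodies hinged along the edges. The hinge angles on a spanning tree form a torus of dimension $n-1$, and closing each remaining hinge is an equation with values in $\mathbf R^3\times S^2$. The two total dimensions agree, and every solution is nondegenerate because $\dim W_{\mathcal V}=D$ there. A map from a closed manifold to a connected noncompact manifold has degree zero modulo two, so the number of solutions is even. The exact optimum therefore cannot be attained by a method that needs every flip to be visible.

## V. CONCLUSIONS

For almost every three-dimensional target, on any connected undirected graph of minimum degree at least two, almost global stabilization at rest needs no more sensing than local exponential stabilization. This holds even when no agent can distinguish the target from a flipped copy. A hierarchy enters only as the order in which the control terms are designed, and it places no restriction on the graph.

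The result is an existence theorem. It gives no useful bounds on gains or convergence time, the formation may expand greatly before converging, and collisions are not considered. Quantitative designs, agents with a single neighbor, and directed sensing are left for future work.
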